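# THE ASYMPTOTIC VALUE OF AN INTEGER PACKING PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pemantle, Propp, and Ullman observed that their theorem on tensor powers of minimization programs fails for maximization programs, whose asymptotic values include Shannon capacities. We give a formula for the asymptotic value of a nonnegative maximization program, as an infimum over a one-parameter family of linear programs. It holds if some variable can exceed 1 in the relaxation, or if a certain conflict digraph is acyclic. Every digraph with a directed cycle is the conflict digraph of a program for which it fails. We also consider 0–1 programs with unit data and relaxed value above 1, whose powers are allowed a constant factor of slack. If every two variables share a constraint, the integrality gap still grows at least polynomially. If every three do, it grows faster than any polynomial. This improves Elias's bound for zero-error list decoding over the $q/(q-1)$ channel, for every $q\ge3$ and every fixed list size.

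**Key words.** integer program, tensor power, packing, Shannon capacity, list decoding

**AMS(MOS) subject classifications.** 90C10; secondary, 05C65, 94A24

## 1. Definitions and notations

A *packing program* $Q=(A,b,c)$ is the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\quad x\ge0 \text{ and integral.}$$

Here $A$ is a nonnegative real $m$-by-$d$ matrix with no zero column, and $b$ and $c$ are positive vectors. After dividing each row by $b_i$, we may and do assume that $b$ is the all-ones vector $\mathbf 1$. Write $v(Q)$ for the optimum and $v^*(Q)$ for the optimum of the LP-relaxation. For a positive integer $L$, let $v_L(Q)$ be the optimum with *slack* $L$, that is, under the constraints $Ax\le L\mathbf 1$.

The $n$th tensor power is $Q^{\otimes n}=(A^{\otimes n},\mathbf 1,c^{\otimes n})$. Its variables are indexed by *words* $J=(j_1,\dots,j_n)$ and its constraints by *rows* $I=(i_1,\dots,i_n)$, with

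$$a_{IJ}=\prod_t a_{i_tj_t},\qquad c_J=\prod_t c_{j_t}.$$

The limit of $\sqrt[n]{v(Q^{\otimes n})}$ is the *asymptotic value* of $Q$. It exists by supermultiplicativity.

Define the *width* of the variable $j$ to be $w_j=\max_i a_{ij}$. Thus $1/w_j$ is the largest value that $x_j$ can take in the relaxation. For $s\ge 0$, let $Q_s$ be obtained from $Q$ by replacing each $c_j$ by $c_jw_j^{-s}$, and put

$$\rho(Q)=\inf_{s\ge0}v^*(Q_s).$$

The function $v^*(Q_s)$ is convex in $s$, so this is a one-dimensional convex minimization.

The *conflict digraph* of $Q$ has as its vertices the variables of width exactly 1. It has an arc $j\to j'$, for $j\ne j'$, when some row $i$ has $a_{ij}=1$ and $a_{ij'}>0$. Two opposite arcs count as a directed cycle.

**Theorem 1.** *Let $Q$ be a packing program. Suppose that some $w_j<1$, or that the conflict digraph has no directed cycle. Then*

$$\lim_{n\to\infty}\sqrt[n]{v(Q^{\otimes n})}=\rho(Q).\tag{1}$$

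*This limit equals $v^*(Q)$ if and only if the relaxation has an optimal solution $\alpha$ with*

$$\prod_j w_j^{\,c_j\alpha_j}\le1.\tag{2}$$

*With slack $n^3$ no hypothesis is needed: $\sqrt[n]{v_{n^3}(Q^{\otimes n})}\to\rho(Q)$ for every packing program.*

Condition (2) is the counterpart for maximization of condition (1) of [13]. A program outside the hypothesis of Theorem 1 has at least two widths exactly equal to 1, so the formula holds off a set of codimension two. Proposition 4 shows that acyclicity cannot be replaced by any weaker condition on the digraph.

When $\rho(Q)>0$, the proof shows that slack $n^3$ yields a value of at least $n^{-O(1)}\rho(Q)^n$. Our second theorem concerns smaller slack. Call $Q$ a *0–1 program* if all entries of $A$ are 0 or 1 and $c=\mathbf 1$. In that case $\rho(Q)=v^*(Q)$, and the relaxation gives

$$v_L(Q^{\otimes n})\le L\,v^*(Q)^n.\tag{3}$$

Call a 0–1 program *$k$-wise intersecting* if any $k$ columns of $A$, not necessarily distinct, have a 1 in a common row.

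**Theorem 2.** *Let $Q$ be a 0–1 program with $v^*(Q)>1$.*

(a) *If $Q$ is 2-wise intersecting, then for every $L$ there is an $\epsilon>0$ such that $v_L(Q^{\otimes n})\le n^{-\epsilon}v^*(Q)^n$ for all large $n$.*

(b) *If $Q$ is 3-wise intersecting, then there is a constant $K=K(Q)>1$ such that*

$$v_L(Q^{\otimes n})\le \exp(LK^r)\,n^{-r}\,v^*(Q)^n\quad\text{for all integers } n,L,r\ge1.$$

For fixed $L$, taking $r=\lfloor\log_K\ln n\rfloor$ in (b) shows that (3) is too large by a factor $n^{\Omega(\log\log n)}$. Taking $r$ fixed shows that slack $\Omega(\log n)$ is needed to come within a polynomial factor of $v^*(Q)^n$.

We leave two questions unsettled. We have no formula for the programs excluded from Theorem 1, and such a formula would determine the Shannon capacity of every graph. We also do not prove that the loss in Theorem 2 is exponential.

Section 2 gives background, examples, and the upper bound in Theorem 1. Section 3 proves the lower bound by a random construction. Section 4 proves Theorem 2 by averaging and Ramsey theory.

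## 2. Background and preliminary results

McEliece and Posner [12] showed that the covering numbers of the powers of a hypergraph grow at the rate of its fractional covering number. Pemantle, Propp, and Ullman [13] extended this to a class of minimization programs with real coefficients. They used the pentagon, whose Shannon capacity $\sqrt5$ [11] is less than its relaxed value $5/2$, to show that the statement does not carry over to maximization. Theorem 1 says what does carry over.

A 0–1 program describes a channel, with columns as inputs and rows as outputs. A solution of $Q^{\otimes n}$ with slack $L$ is a zero-error code of list size $L$, with repeated words allowed. In this setting (3) is Elias's bound, and Elias [4] showed that its exponential rate is approached as $L\to\infty$. The last assertion of Theorem 1 is an analogue of that result for real coefficients. Our construction combines randomized rounding [14] with the idea, familiar from Sperner capacity [7], of restricting to one type class when a digraph is acyclic.

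The standard example for Theorem 2 is the $q/(q-1)$ channel. Its matrix is $q$-by-$q$, with 0's on the diagonal and 1's elsewhere. It has $v^*=q/(q-1)$ and is $(q-1)$-wise intersecting. A code has list size $L$ when every $L+1$ of its words display all $q$ letters in some position.

Bounds exponentially better than (3) are known when $q$ is large and $L$ is at most a small multiple of $q\ln q$; see [2]. For $q=3$ and $L=2$, the trifference problem, Bhandari and Khetan [1] improved (3) by a factor of order $n^{2/5}$. Theirs is the work closest to Theorem 2. We take from it the reduction to words with a bounded number of exceptional positions, and the use of complete multipartite subgraphs. To our knowledge, no improvement by an unbounded factor was known for arbitrary $L$. Theorem 2 gives one for every $q\ge3$, and a superpolynomial one for $q\ge4$.

There is also a consequence for covers of $\{1,\dots,q\}^n$ by subcubes of side $q-1$, studied in [10]. Such a cover has at least $(q/(q-1))^n$ members. By Theorem 2, its largest multiplicity tends to infinity when $q=3$ and is $\Omega(\log n)$ when $q\ge4$.

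*Example.* Maximize $9x_1+x_2$ subject to $2x_1\le1$ and $\frac12x_2\le1$. Here $v=2$ and $v^*=13/2$. Since $v^*(Q_s)=\frac92\,2^{-s}+2\cdot2^s$, the asymptotic value is 6, attained at $2^s=3/2$.

*Example.* Maximize $x_1+x_2$ subject to $x_1+\frac12x_2\le1$ and $x_2\le1$. Both widths are 1, and the only arc is $1\to2$. The asymptotic value is therefore $v^*=3/2$, although $v=1$.

*Example.* Add to the pentagon program a variable $x_6$ with $c_6=1$, subject only to $\frac12x_6\le1$. The asymptotic value is not $\sqrt5+2$ but $\frac52+2$.

**Proposition 3.** *For every packing program and every $s\ge0$,*

$$v_L(Q^{\otimes n})\le L^{1+s}\,v^*(Q_s)^n.$$

*Proof.* The width of the word $J$ is $w_J=\prod_tw_{j_t}$. Let $x$ be an integer solution with slack $L$. Then $x_J=0$ whenever $w_J>L$, so

$$\sum_Jc_Jx_J\le L^s\sum_Jc_Jw_J^{-s}x_J.$$

Let $y$ be an optimal dual solution for the relaxation of $Q_s$. Then $y^{\otimes n}$ is dual feasible for $Q_s^{\otimes n}$. Hence the last sum is at most $L(\sum_iy_i)^n=Lv^*(Q_s)^n$. □

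The next proof is the rank argument of Haemers [9]; compare the treatment of the cyclic triangle in [3].

**Proposition 4.** *Let $D$ be a loopless digraph with a directed cycle. There is a packing program with all widths 1 and conflict digraph $D$ for which* (1) *fails.*

*Proof.* Let $D$ have $d$ vertices. Put $a_{jj}=1$, put $a_{jj'}=d^{-2}$ for each arc $j\to j'$, let all other entries be 0, and let $c=\mathbf 1$. A constant solution vector gives

$$\rho(Q)=v^*(Q)\ge \frac{d}{1+(d-1)d^{-2}}>d-1.$$

Let $C$ be the support of an integer solution of $Q^{\otimes n}$. For $J\in C$, the row indexed by $J$ forces $x_J=1$, and forces $a_{JJ'}=0$ for all other $J'\in C$.

Let $B$ be the $d$-by-$d$ identity matrix minus the adjacency matrix of one directed cycle of $D$. The indicator vector of the cycle lies in the kernel of $B$, so $B$ has rank at most $d-1$. Since $B$ vanishes wherever $A$ does, the principal submatrix of $B^{\otimes n}$ indexed by $C$ is an identity matrix. Thus $|C|\le(d-1)^n$. □

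## 3. Proof of Theorem 1

For a feasible real vector $\alpha$, put

$$f_\alpha(s)=\sum_jc_j\alpha_jw_j^{-s},\qquad F(s)=v^*(Q_s)=\max_\alpha f_\alpha(s).$$

The maximum may be taken over the finitely many vertices of the feasible polytope. So $F$ is convex, and its right and left derivatives at $s$ are the largest and smallest values of $f'_\alpha(s)$ over those $\alpha$ that are optimal for $Q_s$.

In particular, $\rho(Q)=F(0)$ if and only if some $\alpha$ optimal for $Q$ has $f_\alpha'(0)\ge0$. This is condition (2), so the second assertion of the theorem follows from the first.

Write $\rho=\rho(Q)$. Proposition 3 gives the required upper bounds, with or without slack. If all widths exceed 1, then $\rho=0$ and we are done. Assume from now on that $\min_jw_j\le1$. Constants in $O(\cdot)$ depend only on $Q$.

The first step is to find the letter frequencies of the words that we will use.

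**Lemma 5.** *We have $\rho>0$. Moreover, there are a feasible real vector $\alpha$ and a probability vector $\beta$ with the same support such that*

$$\sum_j\beta_j\ln w_j\le0\qquad\text{and}\qquad\sum_{j:\,\beta_j>0}\beta_j\ln\frac{c_j\alpha_j}{\beta_j}=\ln\rho.$$

*Proof.* Suppose first that some $w_j<1$. Then $F(s)\ge c_jw_j^{-1-s}\to\infty$, so $F$ attains a positive minimum at some $s\ge0$. Some $\alpha$ optimal for $Q_s$ has $f'_\alpha(s)\ge0$. If $s>0$, then some optimal vector has derivative at most 0, and a convex combination of the two has derivative 0.

In either case there is an optimal $\alpha$ with $f'_\alpha(s)\ge0$ and $sf'_\alpha(s)=0$. Put $\beta_j=c_j\alpha_jw_j^{-s}/\rho$. The two sums in the lemma equal $-f'_\alpha(s)/\rho$ and $\ln\rho-sf'_\alpha(s)/\rho$, as required.

Now suppose that $\min_jw_j=1$. Then $F$ is nonincreasing, and its limit $\rho$ is the maximum of $\sum_{w_j=1}c_j\alpha_j$ over feasible $\alpha$. Choose a maximizer supported on the variables of width 1, and put $\beta_j=c_j\alpha_j/\rho$. □

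Choose nonnegative integers $n_j$ with sum $n$ and $|n_j-n\beta_j|<1$. Let $T$ be the set of words in which each letter $j$ occurs exactly $n_j$ times, and put

$$p=\prod_j\alpha_j^{n_j},\qquad \bar c=\prod_jc_j^{n_j},\qquad W=\prod_jw_j^{n_j},$$

with $0^0=1$. Every word of $T$ has objective coefficient $\bar c$ and width $W$. Lemma 5 and Stirling's formula give

$$W=O(1),\qquad \bar c\,p\,|T|\ge n^{-O(1)}\rho^n.\tag{4}$$

Since $\alpha^{\otimes n}$ is feasible for the relaxation of $Q^{\otimes n}$, we also have

$$p\sum_{J\in T}a_{IJ}\le1\quad\text{for every row } I.\tag{5}$$

**Lemma 6.** *Let $x_J$, for $J\in T$, be independent Poisson variables of mean $\pi$, where $|\ln\pi|=O(n)$. Let $U$ be a set of $e^{O(n)}$ vectors $u\in[0,n^{-2}]^T$, each satisfying $\pi\sum_Ju_J\le\frac14$. Let $Y$ be a random variable with $0\le Y\le\sum_Jx_J$ and $\mathbf EY\ge\pi|T|/2$. Then, for large $n$, there is an outcome in which $Y\ge\pi|T|/4$ and $\sum_Ju_Jx_J\le1$ for all $u\in U$.*

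*Proof.* We have $e^z-1\le(e-1)z$ on $[0,1]$. Hence, for $u\in U$,

$$\mathbf P\Big(\sum_Ju_Jx_J>1\Big)\le e^{-n^2}\exp\Big(\pi\sum_J(e^{n^2u_J}-1)\Big)\le e^{-n^2/2}.$$

So the event $\mathcal B$ that some inequality fails has probability at most $e^{O(n)-n^2/2}$. Put $\lambda=\pi|T|$, and note that $|\ln\lambda|=O(n)$. By the Cauchy–Schwarz inequality,

$$\mathbf E(Y\mathbf 1_{\mathcal B})\le\sqrt{(\lambda^2+\lambda)\,\mathbf P(\mathcal B)}=o(\lambda).$$

Thus the outcomes outside $\mathcal B$ contribute at least $\lambda/4$ to $\mathbf EY$. □

*Proof of Theorem 1.* There are three lower bounds to prove.

*The case of slack $n^3$.* Apply Lemma 6 with $\pi=p$ and $Y=\sum_Jx_J$, using one vector $u_J=a_{IJ}/n^3$ for each row $I$. Its hypotheses hold for large $n$, by (4) and (5). We obtain

$$v_{n^3}(Q^{\otimes n})\ge\bar c\,p\,|T|/4\ge n^{-O(1)}\rho^n.$$

*The case where some $w_k<1$.* Choose $\ell=O(\log n)$ such that $w_k^\ell\le\frac14$ and $w_k^\ell W\le n^{-2}$. Append $\ell$ copies of the letter $k$ to every word of $T$. In any row of $Q^{\otimes(n+\ell)}$, the coefficients of the extended words are at most $n^{-2}$. By (5), their sum is at most $1/(4p)$.

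Apply Lemma 6 to these $m^{n+\ell}$ rows, again with $\pi=p$ and $Y=\sum_Jx_J$. It gives

$$v(Q^{\otimes(n+\ell)})\ge c_k^\ell\,\bar c\,p\,|T|/4\ge n^{-O(1)}\rho^{n+\ell}.$$

Since the limit in (1) exists, this proves (1).

*The case where $\min_jw_j=1$ and the conflict digraph is acyclic.* Now all letters used in $T$ have width 1. In particular $p\le1$. Number the variables so that every arc goes from a smaller number to a larger one. Choose $\theta\in(0,1)$ so that every entry of $A$ below 1 is at most $\theta$, and put $h=2\ln n/\ln(1/\theta)$.

We claim that if $J,J'\in T$, and some row $I$ has $a_{IJ}>n^{-2}$ and $a_{IJ'}>0$, then $J$ and $J'$ differ in at most $(d+1)h$ positions.

Indeed, $a_{i_tj_t}=1$ at all but at most $h$ positions $t$. Wherever $a_{i_tj_t}=1$, either $j_t=j'_t$ or $j_t\to j'_t$ is an arc, so $j'_t-j_t\ge0$. At the remaining positions, $j'_t-j_t\ge-d$. The two words have the same letter counts, so $\sum_t(j'_t-j_t)=0$. Hence at most $dh$ of the differences are positive and at most $h$ are negative. This proves the claim.

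Let $N=e^{O(\log^2n)}$ be the number of words within Hamming distance $(d+1)h$ of a given word, and put $\pi=p/(4N)$. With $x_J$ as in Lemma 6, *keep* the word $J\in T$ if $x_J=1$ and $x_{J'}=0$ for every other $J'\in T$ within that distance. Each word is kept with probability at least $\pi e^{-\pi N}\ge\pi/2$.

Apply Lemma 6 with $Y$ equal to the number of kept words. For each row $I$, use the vector with $u_J=a_{IJ}$ if $a_{IJ}\le n^{-2}$, and $u_J=0$ otherwise.

In the resulting outcome, the indicator vector of the kept words is feasible. To see this, fix a row $I$. If some kept word has coefficient above $n^{-2}$ in that row, then by the claim all other kept words have coefficient 0, and the row sum is at most 1. Otherwise the row sum is at most $\sum_Ju_Jx_J\le1$. Therefore

$$v(Q^{\otimes n})\ge\frac{\bar c\,p\,|T|}{16N}\ge e^{-O(\log^2n)}\rho^n,$$

and the proof is complete. □

## 4. Proof of Theorem 2

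Write $\tau=v^*(Q)>1$. Regard a solution of $Q^{\otimes n}$ with slack $L$ as a multiset $C$ of words, so that its value is $|C|$. The *miss set* of a word $J$ with respect to a row $I$ is $\{t:a_{i_tj_t}=0\}$. Feasibility says that no $L+1$ members of $C$ have a 1 in a common row.

We will use the following observation repeatedly.

> (∗) Let $Q$ be $k$-wise intersecting, and fix a row $I$. Suppose that a collection of words uses at most $k$ different letters at each position in the union of their miss sets. Then these words have a 1 in a common row.

To find the row, keep $I$ outside the union and use the intersecting property at each position inside it.

Every 0–1 program is 1-wise intersecting, since $A$ has no zero column. So (∗) shows that at most $L$ members of $C$ have a given miss set and given letters on it. Consequently,

$$\text{at most } Ld^r \text{ members of } C \text{ have a given miss set of size } r.\tag{6}$$

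**Lemma 7.** *There is a $\gamma=\gamma(Q)>0$ with the following property. Let $1\le r\le n/2$, and suppose that, for each row, the members of $C$ have at most $B$ different miss sets of size $r$. Then*

$$|C|\le L\left[B\Big(\frac{2dr}{\gamma n}\Big)^r+\tau^{-n/2}\right]\tau^n.$$

*Proof.* Normalizing an optimal dual solution gives a probability vector $\mu$ on the rows of $A$ such that

$$p_j:=\sum_i\mu_ia_{ij}\ge1/\tau\quad\text{for all } j.$$

Call $j$ *uncertain* if $p_j<1$. Choose $\gamma\in(0,1)$ with $\gamma\le1-p_j$ for all uncertain $j$. Let $I$ be a random row with distribution $\mu^{\otimes n}$.

A word with fewer than $n/2$ uncertain letters has an empty miss set with probability at least $\tau^{-n/2}$. By feasibility, $C$ has at most $L\tau^{n/2}$ such members.

Every other word has a miss set of size exactly $r$ with probability at least

$$\binom{\lceil n/2\rceil}{r}\gamma^r\tau^{-n}\ge\Big(\frac{\gamma n}{2r}\Big)^r\tau^{-n}.$$

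For each $I$, by (6), at most $Ld^rB$ members have miss sets of size $r$. Taking expectations finishes the proof. □

It remains to bound $B$. We use four classical results.

1. (Erdős and Rado [6].) Any family of more than $r!R^r$ distinct $r$-sets contains $R$ sets all of whose pairwise intersections are equal to one set, called the kernel.
2. (Ramsey; see [8].) If $\kappa\ge2$ and the pairs of a set of size $\kappa^{\kappa M}$ are colored with $\kappa$ colors, then some $M$-subset has all its pairs of one color.
3. (Erdős [5].) For fixed $r,t\ge2$ there is a $\delta>0$ such that, for large $n$, any family of more than $n^{r-\delta}$ subsets of size $r$ of an $n$-set contains all the transversals of some $r$ disjoint $t$-sets.
4. (The product Ramsey theorem; see [8].) Given $r$ and $\kappa$, there is a $t$ with the following property. If $X_1,\dots,X_r$ are $t$-sets and $\prod_l\binom{X_l}{3}$ is colored with $\kappa$ colors, then there are 4-sets $Y_l\subset X_l$ such that $\prod_l\binom{Y_l}{3}$ has one color.

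**Lemma 8.** *Let $Q$ be 2-wise intersecting, and fix $r\ge2$ with $2^r>L$. There is a $\delta=\delta(d,r)>0$ such that, for large $n$ and every row $I$, the members of $C$ have at most $n^{r-\delta}$ different miss sets of size $r$.*

*Proof.* Take $t$ from result 4 with $\kappa=d^{3r}$, and then take $\delta$ from result 3. Suppose that the conclusion fails. Then there are disjoint $t$-sets of positions $X_1,\dots,X_r$ such that, for every $z\in\prod_lX_l$, some word $J^z\in C$ has miss set $\{z_1,\dots,z_r\}$.

Consider a choice of one triple $z_l^-<z_l<z_l^+$ from each $X_l$. Color this choice by the list of the $3r$ letters of $J^z$ at the positions $z_l^-,z_l,z_l^+$. By result 4, there are sets

$$Y_l=\{e_l<f_l<g_l<h_l\}\subset X_l$$

on which the color is constant, say $(\sigma_l^-,\sigma_l,\sigma_l^+)_{l\le r}$.

Now take the $2^r$ words $J^z$ with $z\in\prod_l\{f_l,g_l\}$. They are distinct, because their miss sets differ. Each of $f_l$ and $g_l$ is the middle element of a triple in $Y_l$ that contains the other. So, whatever the other entries of $z$ are, the following hold:

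- At position $f_l$, the word $J^z$ has the letter $\sigma_l$ if $z_l=f_l$, and the letter $\sigma_l^-$ if $z_l=g_l$.
- At position $g_l$, it has the letter $\sigma_l$ if $z_l=g_l$, and the letter $\sigma_l^+$ if $z_l=f_l$.

Thus at most two letters occur at each position in the union of the miss sets. By (∗), these $2^r>L$ words have a 1 in a common row, contradicting feasibility. □

When three letters are allowed, the bound no longer depends on $n$.

**Lemma 9.** *Let $Q$ be 3-wise intersecting, and let $r\ge1$. Put $\kappa=d^{2r}$ and $R=\kappa^{\kappa(L+1)}$. For every row $I$, the members of $C$ have at most $r!R^r$ different miss sets of size $r$.*

*Proof.* Since $\tau>1$, we have $d\ge2$ and so $\kappa\ge2$. Suppose that the conclusion fails. By result 1, there are words $J^1,\dots,J^R\in C$ whose miss sets $S_1,\dots,S_R$ are distinct $r$-sets with a common kernel.

List each $S_u$ in increasing order. Color the pair $u<v$ by two strings: the letters of $J^u$ on $S_v$, and the letters of $J^v$ on $S_u$. There are at most $\kappa$ colors. By result 2, there is a set $H$ of $L+1$ indices all of whose pairs have one color.

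Fix $v\in H$ and a position in $S_v$. The words $J^u$ with $u\in H$ and $u<v$ all have the same letter there. So do those with $u\in H$ and $u>v$. Counting the letter of $J^v$ itself, at most three letters occur. By (∗), these $L+1$ words have a 1 in a common row, contradicting feasibility. □

*Proof of Theorem 2.* For (a), fix $r$ as in Lemma 8 and apply Lemma 7 with $B=n^{r-\delta}$. This gives $|C|=O(n^{-\delta}\tau^n)$, with a constant depending only on $Q$ and $L$. Take $\epsilon=\delta/2$.

For (b), suppose first that $r\le n/2$. The bound $B=r!R^r$ of Lemma 9 satisfies

$$\ln B\le r\ln r+2r^2(L+1)d^{2r}\ln d.$$

Also, $n^r\tau^{-n/2}\le(2r/\ln\tau)^r$ for all $n$. Lemma 7 therefore gives

$$\frac{n^r|C|}{\tau^n}\le L\left[B\Big(\frac{2dr}{\gamma}\Big)^r+\Big(\frac{2r}{\ln\tau}\Big)^r\right]\le\exp(LK^r)$$

for a sufficiently large $K$ depending only on $Q$. If $r>n/2$, then (3) gives $n^r|C|/\tau^n\le L(2r)^r$, which satisfies the same bound. □
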